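# Nearest-Neighbor Test-Time Adaptation with Its Own Pseudo-Labels: Sharp Risk Bounds for Streams of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaNPC adapts a $k$-nearest-neighbor classifier at test time by writing its own predictions into its memory. The published excess error bound treats these predictions as independent true labels. We remove this assumption and analyze the recursion itself. Suppose that a fraction $p\in[0,1]$ of the stream is stored with true labels and the rest with the classifier's soft predictions. We prove an excess error bound for every $p$ and every stream length. In the Lipschitz case with margin exponent one, it is exact up to constants. At $p=1$ it recovers the published bound with $k^{-1/2}$ in place of $k^{-1/4}$. At $p=0$ it shows that the self-labeled classifier keeps the minimax rate for streams of any length, with no logarithmic loss. For hard pseudo-labels we obtain this rate up to logarithms, simultaneously at all times. A confidence threshold adds a further term, and we show that a fixed threshold can make the classifier inconsistent.

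## 1. Introduction

A deployed classifier often meets data that differ from its training data. Test-time adaptation (TTA) responds by updating the classifier on the unlabeled test stream. AdaNPC (Zhang et al., 2023) does so without gradients. It keeps the source features in a memory, classifies each test point by a $k$-nearest-neighbor (KNN) vote, and adds the point to the memory together with the prediction.

The main guarantee for this method is Proposition 3 of Zhang et al. (2023). With $n$ source points, $t$ stored target points, and density constants suppressed, it bounds the target excess error by

$$
O\left(k^{-1/4}+\frac{k_s}{k}\Big(\frac{k_s}{n}\Big)^{1/d}+\frac{k_u}{k}\Big(\frac{k_u}{t}\Big)^{1/d}+\frac{k_s}{k}\,\Delta\right)^{1+\beta}. \tag{1}
$$

Here $k_s$ and $k_u$ count source and target neighbors, $\beta$ is the margin exponent, and $\Delta$ bounds the gap between the two regression functions.

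The proof of (1) leaves two effects out. (1) **Inherited errors:** it assumes that pseudo-labels are unbiased and applies Hoeffding's inequality to them. In the algorithm, each pseudo-label is computed from earlier ones, so an error can be copied through arbitrarily many generations. (2) **Selection:** it treats the stored points as a sample from the target distribution, although only confident points are stored.

Our contributions are as follows.

1. We bound the excess error of the self-labeled memory with no assumption on the quality of its pseudo-labels (Proposition 1). The setting of (1) is the special case $p=1$.
2. We prove a matching lower bound for this memory (Proposition 2). It identifies which parts of (1) survive when $p<1$.
3. We bound the error with hard pseudo-labels and a confidence threshold, on a single event covering the whole infinite stream (Proposition 3). We also show that the cost of the threshold is real (Proposition 4).

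## 2. Related Work

**Memory-based TTA.** The argument behind (1) was carried over to vision-language caches in BoostAdapter (arXiv:2410.15430) and in multi-cache prototype learning (arXiv:2508.01225). Bao et al. (2025) point out that this line of analysis assumes a noise-free memory. They analyze memory construction for a different algorithm, in a parametric model with two spherical classes. Cholaquidis et al. (2018) prove consistency of another sequential self-labeling rule under cluster-type conditions. We know of no earlier rate for the AdaNPC recursion under density, smoothness and margin conditions alone.

**Transfer learning theory.** With true labels, minimax rates are known without shift (Audibert & Tsybakov, 2007), under covariate shift (Kpotufe & Martinet, 2018), and under posterior drift (Cai & Wei, 2021; Reeve et al., 2021). In particular, the term $k^{-1/2}$ is classical when $t=0$ or $p=1$. These analyses use conditionally independent labels.

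**Training on one's own outputs.** Accumulating data keeps the error bounded in parametric models (Gerstgrasser et al., 2024; Dey & Donoho, 2024). Rates whose exponent is the fraction of real data appear in Amin et al. (2026), Hardt (2026) and Wang et al. (2026), and our factor $\rho^p$ below has the same origin. The closest result is the upper bound of Wang et al. for generative models, whose exponent is the smaller of the real fraction and the baseline exponent. It uses a positive real fraction and a uniform baseline rate over a convex class. It does not give our result, because KNN predictions leave the Hölder class and TTA has $p=0$.

**Online nearest-neighbor graphs.** For $k=1$, self-labeling is the coloring process studied by Aldous (2018) and Basdevant et al. (2023). We borrow their idea of following a line of descent backward in time. For general $k$, we must also control how the lines of descent spread their weight over noisy labels.

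## 3. Methods

**Problem setting.** The source sample $(X_i,Y_i)_{i\le n}$ is i.i.d. in $\mathbb R^d\times\{0,1\}$, with feature law $P$ and regression function $\eta_S$. The independent target stream $(Z_u,Y'_u)_{u\ge1}$ is i.i.d., with feature law $Q$ and regression function $\eta_U$. Write $\mathcal U=\operatorname{supp}Q$.

**Definition 1 (Excess error).** With $f^*=\mathbb I\{\eta_U\ge1/2\}$,
$$\mathcal E(f)=\int|2\eta_U-1|\,\mathbb I\{f\ne f^*\}\,dQ .$$

**Prediction.** Fix $1\le k\le n$. The memory starts as the source sample. After $t$ arrivals, $\hat\eta_t(x)$ is the average stored label of the $k$ entries nearest to $x$, and $\hat f_t=\mathbb I\{\hat\eta_t\ge1/2\}$. The weights are equal, as in (1).

**Memory updates.** Zhang et al. store soft predictions in their description of the method and hard ones in their proof. We study a rule of each kind.

- *Soft memory with feedback rate $p$.* Let $\xi_u$ be i.i.d. Bernoulli$(p)$ variables, independent of the data. Store $Z_u$ with label $\xi_uY'_u+(1-\xi_u)\hat\eta_{u-1}(Z_u)$. Pure TTA is $p=0$. Independent unbiased binary labels, as assumed for (1), correspond to $p=1$.
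- *Hard memory with threshold $\tau\in[0,1/4]$.* Store $Z_u$ with label $\hat f_{u-1}(Z_u)$ if $|\hat\eta_{u-1}(Z_u)-1/2|\ge\tau$, and discard it otherwise. No target label is seen.

## 4. Theoretical Analysis

We first state the assumptions. Proofs of the propositions are in Appendix A.

**Assumption 1 (Density).** $P$ and $Q$ have densities bounded by $\mu_+$. Both give mass at least $\mu_-r^d$ to every ball of radius $r\le r_\mu$ centered in $\mathcal U$.

This follows from the strong density condition of Zhang et al., with a different value of $\mu_->0$.

**Assumption 2 (Smoothness and shift).** For some $\alpha\in(0,1]$, we have $|\eta_U(x)-\eta_U(x')|\le L\|x-x'\|^\alpha$ on the union of the supports. Also, $|\eta_S-\eta_U|\le\Delta$ on the support of $P$.

Bound (1) has $\alpha=1$. Covariate shift is the case $\Delta=0$.

**Assumption 3 (Low noise).** $Q(0<|\eta_U-1/2|\le h)\le C_\beta h^\beta$ for all $h>0$.

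We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $c,C$ may depend on $q,d,\mu_\pm,r_\mu,\alpha,L,\beta,C_\beta$. Unless stated otherwise, they do not depend on $n,t,k,p,\tau,\Delta$.

### 4.1 Soft pseudo-labels keep the minimax rate

Put $\gamma=\alpha/d$ and $\rho=n/(n+t)$. For $a\in(0,1]$, define
$$
\psi_a=\rho^a+(1-p)\rho^p\int_\rho^1 s^{a-p-1}\,ds .
$$
Then $\rho^p=\psi_1\le\psi_a\le1+1/a$.

**Proposition 1 (Main result).** *Under Assumptions 1–3, for all $q\ge1$, $1\le k\le n$, $t\ge0$ and $p\in[0,1]$, the soft memory satisfies*
$$
\|\mathcal E(\hat f_t)\|_q\le C\varepsilon^{1+\beta},\qquad
\varepsilon=k^{-1/2}+\Big(\frac kn\Big)^{\gamma}\psi_\gamma+\rho^p\Delta . \tag{2}
$$

By Markov's inequality, $\mathcal E(\hat f_t)\le C\delta^{-1/q}\varepsilon^{1+\beta}$ with probability at least $1-\delta$. The next result shows that no term of $\varepsilon$ can be reduced in general.

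**Proposition 2 (Sharpness).** *Let $\alpha=\beta=1$ and fix $d$ and $p$. There is $c=c(d,p)>0$ with the following property. For all $1\le k\le n$, $t\ge0$ and $\Delta\le1/8$, there is a problem satisfying Assumptions 1–3, with constants depending only on $d$, on which the soft memory has $\mathbb E\,\mathcal E(\hat f_t)\ge c\,\varepsilon^2$.*

**Remarks.**

1. At $p=1$, $\varepsilon=k^{-1/2}+(k/(n+t))^\gamma+\rho\Delta$. For $\alpha=1$ this is (1) at the proportional split $k_s=\rho k$, with a smaller first term.

2. At $p=0$, the choice $k\asymp n^{2\alpha/(2\alpha+d)}$ gives
$$
\sup_{t\ge0}\mathbb E\,\mathcal E(\hat f_t)\le C\big(n^{-\alpha/(2\alpha+d)}+\Delta\big)^{1+\beta}. \tag{3}
$$
For comparison, the rate that Zhang et al. state under covariate shift is $(\log n)^{-(1+\beta)/4}$.

3. For $\alpha\beta\le d$, $\Delta\le 1/2$ and suitable constants in the assumptions, no method without target labels improves on (3). The first term is the minimax lower bound of Audibert & Tsybakov (2007, Theorem 3.5). Their instances share one feature law, so unlabeled data carry no information. For the second term, put $h=\Delta^{\beta/d}$ and let $P=Q$ be uniform on $\{\|x\|\le h\}\cup\{2h\le\|x\|\le3\}$. Take $\eta_S=1/2$ and $\eta_U=1/2\pm\Delta\,\mathbb I\{\|x\|\le h\}$. The two signs give the same observations, so one of them forces expected excess error at least $c\Delta^{1+\beta}$. Hence the discount $k_s/k$ on $\Delta$ in (1) cannot hold for pure TTA.

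4. For fixed $p\ne\gamma$ we have $\psi_\gamma\asymp\rho^{\min(p,\gamma)}$, while $\psi_\gamma\asymp\rho^\gamma\log(e/\rho)$ for $p=\gamma<1$. In the Lipschitz case, any fraction $p>1/d$ of true labels therefore gives the fully supervised smoothing error $(k/(n+t))^{1/d}$, and no fraction $p<1/d$ does. The correct discount on $\Delta$ is $\rho^p$ throughout.

### 4.2 Hard pseudo-labels are stable, but a confidence threshold has a cost

**Proposition 3.** *Under Assumptions 1–3, let $\delta\in(0,1)$ and*
$$
\bar\varepsilon=\tau+\Delta+C\sqrt{\frac{\log(en/\delta)}{k}}+C\Big(\frac kn\Big)^{\gamma}\log^\alpha(ek).
$$
*With probability at least $1-\delta$, the hard memory satisfies*
$$\sup_{t\ge0}\mathcal E(\hat f_t)\le2C_\beta\,\bar\varepsilon^{\,1+\beta}.$$

With $\tau=0$, $\delta=1/n$ and the best $k$, this is (3) with $n$ replaced by $n/\log^{d+1}n$. The supremum over time is now inside the probability. The term $\tau$ cannot be dropped.

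**Proposition 4.** *Fix $\tau\in(0,1/4]$. Let $P=Q$ be uniform on $[0,1]^d$ and let $\eta_S(x)=\eta_U(x)=(1-\tau+x^{(1)})/2$, where $x^{(1)}$ is the first coordinate. Suppose $k/\log n\to\infty$ and $k/n\to0$. With probability tending to one, the hard memory eventually predicts class 1 everywhere, so that $\mathcal E(\hat f_t)=\tau^2/2$ for all large $t$.*

This example has $\alpha=\beta=1$ and no shift. The threshold admits pseudo-labels of only one class, and that class then spreads across the decision boundary. Proposition 3 shows that storing every point prevents this.

## 5. Concluding Remarks

A nearest-neighbor memory can learn from its own predictions indefinitely without losing the minimax rate. Under Assumptions 1–3 it cannot beat that rate without true target labels, and (2) quantifies what such labels add.

**Discussion and Limitations.** We treat binary labels, equal weights, fixed $k$ and an i.i.d. stream. We do not cover soft labels combined with a threshold. Proposition 2 is proved for $\alpha=\beta=1$, and we do not know whether the logarithms in Proposition 3 are necessary. Our lower bounds are worst-case statements, and they leave room for gains from self-labeling under cluster structure or gradual drift.

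## Appendix A. Proofs of Theoretical Statements

**Conventions.** Let $\operatorname{dist}(x,z)=\min(\|x-z\|,1)$, and let $\mathcal B(z,r)$ be the closed ball for this metric. The function $\eta_U$ remains Hölder for it. By Assumption 1 there is $b\ge1$ such that
$$b^{-1}r^d\le P(\mathcal B(z,r)),\ Q(\mathcal B(z,r))\le br^d\qquad(z\in\mathcal U,\ 0<r\le1).$$
The upper bound holds for all $r$. For $h\le1$, an *$h$-net* is a maximal $h$-separated subset of $\mathcal U$. Comparing masses shows that it has at most $C(r/h)^d$ points in any ball of radius $r\ge h$ centered in $\mathcal U$.

Let $N_s(z)$ be the set of $k$ points nearest to $z$ among $X_1,\dots,X_n,Z_1,\dots,Z_s$. Distance ties have probability zero at a fixed query and at the stream points, so we ignore them.

**Standard inequalities.** A sum $S$ of independent Bernoulli variables with mean $\mu$ satisfies Chernoff's bounds: $\Pr(S\le\mu/2)\le e^{-\mu/8}$, and $\Pr(S\ge a)\le2^{-a}$ for $a\ge6\mu$. They also hold for hypergeometric $S$ (Hoeffding, 1963). For $q\ge2$, Rosenthal's inequality gives $\mathbb E|S-\mu|^q\le C(\mu^{q/2}+\mu)$. For martingale differences $D_i$ and nonnegative adapted $U_i$, Burkholder (1973) gives
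$$
\Big\|\sum D_i\Big\|_q\le C\Big\|\Big(\sum D_i^2\Big)^{1/2}\Big\|_q,\qquad
\Big\|\sum U_i\Big\|_q\le C\Big\|\sum\mathbb E[U_i\mid\text{past}]\Big\|_q+C\Big(\sum\mathbb EU_i^q\Big)^{1/q}. \tag{4}
$$

### A.1 Upper bound for the soft memory (Proof of Proposition 1)

Fix $t$ and $x\in\mathcal U$. Each moment estimate below is proved for every fixed $q>2d$. Smaller $q$ follow by monotonicity.

**Step 1: a backward walk.** Start at $x$ and jump to a uniform member of $N_t(x)$. From a stream entry $u$ with $\xi_u=0$, jump to a uniform member of $N_{u-1}(Z_u)$. Stop at the first entry with a true label, and call its position $X^{\rm end}$.

Let $\mathcal F$ be generated by all features and all $\xi_u$. Let $w_i$ be the probability, given $\mathcal F$, of stopping at entry $i$. Unrolling the update rule shows that $\hat\eta_t(x)$ is the $w$-average of the true labels. Therefore
$$
|\hat\eta_t(x)-\eta_U(x)|\le|\zeta|+CB+\Delta W. \tag{5}
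$$
Here $\zeta$ is the $w$-average of the centered true labels, $B=\mathbb E[\operatorname{dist}(X^{\rm end},x)^\alpha\mid\mathcal F]$, and $W$ is the total weight of the source entries. True labels are independent given $\mathcal F$, so (4) gives $\|\zeta\|_q\le C\||w|_2\|_q$, where $|w|_2$ is the Euclidean norm.

**Step 2: the weights on stream entries.** Given $\mathcal F$, let $m_u(i)$ be the probability that $i$ is the first stream entry in $\{1,\dots,u\}$ visited by the walk. Put
$$v_u=m_u(u),\qquad\sigma_u=\sum_{i\le u}m_u(i),\qquad\Phi_u=\sum_{i\le u}m_u(i)^q .$$
Thus $v_u$ is the probability of visiting $u$, and the final weight of $u$ is $\xi_uv_u$. To obtain $m_{u-1}$ from $m_u$, delete entry $u$ and add $(1-\xi_u)v_u/k$ to each stream entry in $N_{u-1}(Z_u)$.

Let $\mathcal G_u$ be generated by the source features, the unordered set $\{Z_1,\dots,Z_u\}$, and $(Z_i,\xi_i)_{i>u}$. These σ-fields grow as $u$ decreases. As a function of position, $m_u$ is $\mathcal G_u$-measurable. Given $\mathcal G_u$, the point $Z_u$ is uniform on the unordered set and $\xi_u$ is independent of it. Hence
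$$\mathbb E[v_u\mid\mathcal G_u]=\sigma_u/u,\qquad\mathbb E[v_u^q\mid\mathcal G_u]=\Phi_u/u .$$

**Lemma 1.**

(a) $\|(\sum_{u\le t}\xi_uv_u^2)^{1/2}\|_q\le Ck^{-1/2}$.

(b) *For $n\le s\le t$,* $\ \|\sigma_s\|_q\le C((s/t)^p+k^{-1/2})$.

(c) *For $n\le s\le t/2$,* $\ \|\sum_{s<u\le2s}(1-\xi_u)v_u\|_q\le C((1-p)(s/t)^p+k^{-1/2})$.

*Proof.* For $a\ge0$ and $v\in[0,1]$,
$$(a+v/k)^q-a^q\le\frac{qv}k(a+1/k)^{q-1}\le v\,(a^q/2+Ck^{-q}).$$
So $\Phi_{u-1}\le\Phi_u-v_u^q+v_u(\Phi_u/2+Ck^{1-q})$. Since $\sigma_u\le1$,
$$
\mathbb E\Phi_{u-1}\le\Big(1-\frac1{2u}\Big)\mathbb E\Phi_u+Ck^{1-q}\,\frac{\mathbb E\sigma_u}u . \tag{6}
$$
We have $\Phi_t\le k^{1-q}$. Downward induction gives $\mathbb E\Phi_u\le Ck^{1-q}$, and thus $\mathbb Ev_u^q\le Ck^{1-q}/u$.

(a) Sum (6) over $u$ and multiply by $p$. Since $\sum\xi_uv_u\le1$,
$$\mathbb E\sum\xi_uv_u^q\le Ck^{1-q}\Big(1+\mathbb E\sum\xi_uv_u\Big)\le Ck^{1-q}.$$
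Jensen's inequality with the weights $\xi_uv_u$ gives $(\sum\xi_uv_u^2)^{q-1}\le\sum\xi_uv_u^q$. This proves (a) in $L^{2q-2}$, and hence in $L^q$.

(b) The variables $D_u=\xi_uv_u-p\sigma_u/u$ are martingale differences in decreasing $u$, and $\sigma_{u-1}\le(1-p/u)\sigma_u-D_u$. Iterating gives
$$\sigma_s\le\prod_{u=s+1}^t(1-p/u)-\sum_{u=s+1}^tc_uD_u$$
with deterministic $c_u\in[0,1]$. The product is at most $2(s/t)^p$. Also $\sum_{u>s}D_u^2\le\sum\xi_uv_u^2+1/s$, and $s\ge k$. Now apply (4) and (a).

(c) Since $\sigma_u$ is nondecreasing in $u$, the conditional means of the summands add up to at most $(1-p)\sigma_{2s}$. Their $q$th moments add up to at most $Ck^{1-q}\le Ck^{-q/2}$. Apply (4) and (b). ∎

**Step 3: the walk stays close to $x$.** Regard the first jump as leaving index $t+1$. Put $z_{t+1}=x$ and $\bar v_{t+1}=1$. For $u\le t$, put $z_u=Z_u$ and $\bar v_u=(1-\xi_u)v_u$. Then $\bar v_u$ is the conditional probability of a jump from $u$.

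Split $\{1,\dots,t+1\}$ into the blocks $I_0=[1,2n]$ and $I_j=(2^jn,2^{j+1}n]$ for $1\le j\le J$, with the last block cut at $t+1$. Then $2^{-J}/3\le\rho\le2^{-J}$. Set
$$r_j=\Big(\frac{k}{2^jn}\Big)^{1/d},\qquad F_j(z)=\big(1+\operatorname{dist}(z,x)/r_j\big)^{1/2}.$$

Choose $c_0$ with $18b(3c_0)^d=1$. For block $j$, fix a $c_0r_j$-net, and let $y(z)$ be a net point nearest to $z\in\mathcal U$. For nonnegative random variables $g_y$ indexed by this net, put $g^*=\sqrt2\max_yg_y/F_j(y)$. We have $F_j(y(z))\le\sqrt2F_j(z)$. The bound on net sizes and $q>2d$ give $\sum_yF_j(y)^{-q}\le C$. Consequently
$$
g_{y(z)}\le g^*F_j(z),\qquad\|g^*\|_q\le C\max_y\|g_y\|_q . \tag{7}
$$

Let $R_j(y)$ be the distance from $y$ to its $k$th nearest neighbor among the source points if $j=0$, and among $Z_1,\dots,Z_{2^jn}$ if $j\ge1$. These points are available to every jump from $I_j$. Put $T_y=2+R_j(y)/r_j$. A jump from $z$ in block $j$ has length at most $T_yr_j$ and lands in $\mathcal B(y,T_yr_j)$, where $y=y(z)$.

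Chernoff's bound gives $\Pr(R_j(y)>\lambda r_j)\le e^{-k\lambda^d/(8b)}$ for $\lambda^d\ge2b$. With $C_0=(2+(2b)^{1/d})^d$ and $e_y=(T_y^d-C_0)_+$, it follows that
$$
T_y\le T_y^d\le C_0+e_y,\qquad\Pr(e_y>0)\le e^{-k/4},\qquad\|e_y\|_q\le Ck^{-1/2}. \tag{8}
$$

Let $K_j$ be the number of jumps from $I_j$. Let $M_j$ be the maximum of $F_j$ over $x$ and the landing points of all jumps from blocks $j,\dots,J$. Norms of these variables include the randomness of the walk.

**Lemma 2.** *For all $j$, $\|K_j\|_q+\|M_j\|_q\le C$. For any nonnegative $\mathcal F$-measurable variables $g_y$,*
$$
\Big\|\sum_{u\in I_j}\bar v_u\,g_{y(z_u)}\Big\|_q\le C\max_y\|g_y\|_{2q}. \tag{9}
$$

*Proof.* Realize the walk by attaching to each index an independent uniform rank in $\{1,\dots,k\}$. The ranks and $\mathcal G_{u-1}$ determine the walk up to a jump from $u$, including the landing position of that jump. If this position is a stream point, its index is conditionally uniform on $\{1,\dots,u-1\}$.

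Count jumps starting with the first one from $I_j$. Let $\iota_l$ be the stream index reached by the $l$th jump, or $0$ if there is none. The preceding paragraph gives $\mathbb E\iota_l\le2^{j+1-l}n$. For $j\ge1$, the event $K_j>l$ forces $\iota_l>2^jn$. Hence $\Pr(K_j>l)\le2^{1-l}$.

By (7) and (8), a jump from $z$ to $z'$ in block $j$ satisfies
$$F_j(z')^2\le F_j(z)^2+(C_0+e^*)F_j(z),$$
so $F_j(z')\le F_j(z)+C_0+e^*$. With $M_{J+1}=1$, and $e^*$ taken for block $j$, we obtain
$$
M_j\le1+2^{-1/(2d)}M_{j+1}+K_j(C_0+e^*). \tag{10}
$$
Hölder's inequality and a geometric sum give $\|M_j\|_q\le C$ for $j\ge1$.

For block $0$, the variable $\Xi=1+M_1+C_0+e^*$ has bounded moments of every order. The $l$th landing point has $F_0\le l\,\Xi$. So $K_0>l$ implies one of three events:

- $\Xi>l$;
- $\iota_l>2n2^{-l/2}$;
- the $l$th jump lands in $\{Z_i:i\le2n2^{-l/2}\}\cap\mathcal B(x,l^4r_0)$.

The probability of the first decays faster than any power of $l$. The second has probability at most $2^{-l/2}$. The set in the third has expected size at most $2bk\,l^{4d}2^{-l/2}$. Given $\mathcal F$, the $l$th jump hits any one entry with probability at most $1/k$, so the third event has probability at most $2b\,l^{4d}2^{-l/2}$. Thus $\|K_0\|_q\le C$, and (10) bounds $M_0$.

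Finally, the sum in (9) is at most $g^*\,\mathbb E[K_jM_j\mid\mathcal F]$. Apply Hölder's inequality and (7). ∎

**Step 4: the three terms of (5).** Put $\Lambda_j=\sum_{u\in I_j}\bar v_u=\mathbb E[K_j\mid\mathcal F]$, so that $\|\Lambda_j\|_q\le C$. Let $A_j$ be the conditional probability that the walk enters the source by a jump from $I_j$. Then $W=\sum_jA_j$.

We first show that
$$
\|A_0\|_q+\|\Lambda_0\|_q\le C(\rho^p+k^{-1/2}). \tag{11}
$$
This is immediate if $J=0$, since then $\rho\ge1/3$. Otherwise $A_0\le\sigma_{2n}$, and Lemma 1(b) bounds $A_0$.

To bound $\Lambda_0$, call a net point $y$ *bad* if either of the following holds:

- $\mathcal B(y,3c_0r_0)$ contains more than $k$ of $X_1,\dots,X_n,Z_1,\dots,Z_{2n}$;
- $\mathcal B(y,c_0r_0)$ contains fewer than $c_0^dk/(2b)$ source points.

By Chernoff's bounds, this has probability at most $2e^{-ck}$. If $y=y(z)$ is not bad, the inclusions
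$$\mathcal B(y,c_0r_0)\subset\mathcal B(z,2c_0r_0)\subset\mathcal B(y,3c_0r_0)$$
show that $N_s(z)$ contains at least $ck$ source points for every $s\le2n$. Hence $\Lambda_0\le CA_0+\sum_{u\in I_0}\bar v_u\mathbb I\{y(z_u)\text{ is bad}\}$, and (9) proves (11).

For $1\le j<J$, Lemma 1(c) gives $\|\Lambda_j\|_q\le C((1-p)(2^j\rho)^p+k^{-1/2})$. For these $j$, compare $2^{-j(a-p)}$ with the integral of $s^{a-p-1}$ over $[2^{-j},2^{1-j}]\subset[\rho,1]$. For $j=0$ use (11) and $\rho^p\le\psi_a$. For $j=J$ use $2^{-Ja}\le3\rho^a$. Together these give
$$
\sum_{j=0}^J2^{-ja}\|\Lambda_j\|_q\le C(\psi_a+k^{-1/2}),\qquad a\in\{\gamma,1\}. \tag{12}
$$

*Smoothing error.* Since $s\mapsto s^\alpha$ is subadditive,
$$B\le\sum_jr_j^\alpha\sum_{u\in I_j}\bar v_u(C_0+e_{y(z_u)}).$$
By (8), (9) and (12), $\|B\|_q\le C((k/n)^\gamma\psi_\gamma+k^{-1/2})$.

*Source weight.* For $j\ge1$, let $S_y$ count the source points in $\mathcal B(y,T_yr_j)$. Given the stream, $S_y$ is binomial with mean $\mu_y\le bk2^{-j}T_y^d$. Thus
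$$S_y/k\le bC_02^{-j}+g_y,\qquad g_y=b2^{-j}e_y+|S_y-\mu_y|/k .$$
Rosenthal's inequality and (8) give $\|g_y\|_{2q}\le Ck^{-1/2}2^{-j/(2q)}$. A jump from $z$ enters the source with probability at most $S_{y(z)}/k$. By (9),
$$
\|A_j\|_q\le C2^{-j}\|\Lambda_j\|_q+Ck^{-1/2}2^{-j/(2q)}. \tag{13}
$$
Summing, and using (11), (12) and $\psi_1=\rho^p$, we get $\|W\|_q\le C(\rho^p+k^{-1/2})$.

*Label noise.* Block $j$ sends total weight $A_j$ to the source, and at most $\Lambda_j/k$ to any one entry. Therefore
$$|w|_2\le\Big(\sum_u\xi_uv_u^2\Big)^{1/2}+\sum_j\sqrt{A_j\Lambda_j/k}.$$
Lemma 1(a), (13) and the Cauchy–Schwarz inequality give $\||w|_2\|_q\le Ck^{-1/2}$.

Substituting the three bounds in (5) proves, for every $q$,
$$
\sup_{x\in\mathcal U}\|\hat\eta_t(x)-\eta_U(x)\|_q\le C\varepsilon. \tag{14}
$$

**Step 5: excess error.** Let $G=|\eta_U-1/2|$. If $\hat f_t(x)\ne f^*(x)$, then $|\hat\eta_t(x)-\eta_U(x)|\ge G(x)$. Apply Minkowski's inequality, and then Markov's inequality with (14) at order $q(2+\beta)$:
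$$\|\mathcal E(\hat f_t)\|_q\le C\int_{G>0} G\,\min(1,\varepsilon/G)^{2+\beta}\,dQ .$$
By Assumption 3, the set $\{G\le\varepsilon\}$ contributes at most $C\varepsilon^{1+\beta}$. The set $\{2^i\varepsilon<G\le2^{i+1}\varepsilon\}$ contributes at most $C2^{-i}\varepsilon^{1+\beta}$. Summing over $i\ge0$ proves (2). ∎

### A.2 Matching lower bound (Proof of Proposition 2)

In this section constants may depend on $p$. Let $P=Q$ be uniform on $[-1,1]^d$. For $h\in(0,1/2]$, to be chosen later, put
$$\eta_U(x)=\tfrac12+\tfrac14(|x^{(1)}|-h),\qquad\eta_S=\eta_U+\Delta .$$
Assumptions 1–3 hold with $L=1/4$ and $C_\beta=8$. Fix $x$ and put $H=\mathbb E[\,|(X^{\rm end})^{(1)}|\mid\mathcal F]$. Then
$$V:=\hat\eta_t(x)-\tfrac12+\tfrac h4=\tfrac14H+\Delta W+\zeta .$$
We bound the three contributions from below, uniformly in $x$ and $h$.

*Source weight.* Number all entries $1,\dots,n+t$, with the source first. All features are now exchangeable. As in Lemma 2, a jump from entry $s$ lands at a uniform index in $\{1,\dots,s-1\}$, independently of its landing position and of the earlier jumps. So for $n\le s\le n+t$, the walk reaches $\{1,\dots,s\}$ with probability
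$$\pi_s=\prod_{l=s+1}^{n+t}(1-p/l)\ge\Big(\frac s{n+t}\Big)^p,$$
where we used $1-p/l\ge(1-1/l)^p$. In particular, $\mathbb EW=\pi_n\ge\rho^p$.

*Smoothing error.* The walk jumps from entry $s>n$ with probability $(1-p)\pi_s/s$. Comparing a sum with an integral gives
$$
\sum_jr_j\,\mathbb E\Lambda_j\ge\Big(\frac k{n+t}\Big)^\gamma+(1-p)\sum_{s=n+1}^{n+t}\Big(\frac ks\Big)^\gamma\frac{\pi_s}s\ge c\,r_0\psi_\gamma . \tag{15}
$$

Call a net point $y$ of block $j$ *flat* if $T_y>C_0$, or if the set $\mathcal B(y,C_0r_j)\cap\{|z^{(1)}|\le c_1r_j\}$ contains at least $k/2$ of the first $3\cdot2^jn$ features. This set has mass at most $Cc_1r_j^d$. For small $c_1$, Chernoff's bound and (8) show that $y$ is flat with probability at most $2e^{-ck}$.

If $y(z)$ is not flat, a jump from $z$ in block $j$ lands outside the slab $\{|z^{(1)}|\le c_1r_j\}$ with probability at least $1/2$. By (9), the expected sum of $|z^{(1)}|$ over the landing points of jumps from $I_j$ is therefore at least $cr_j(\mathbb E\Lambda_j-Ck^{-1/2})$.

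If $p>0$, each jump is the last with probability at least $p$, given its landing position and the earlier jumps. We then sum over $j$ and use (15). If $p=0$, each jump from $I_0$ is the last with conditional probability at least $1/3$, and we have $\mathbb E\Lambda_0\ge2/3$ and $\psi_\gamma\le C$. In both cases,
$$\mathbb EH\ge c\,r_0\psi_\gamma-Ck^{-1/2}.$$

*Label noise.* All label means lie in $[3/8,7/8]$. So $\mathbb E[\zeta^2\mid\mathcal F]\ge c|w|_2^2$ and $\mathbb E[\zeta^4\mid\mathcal F]\le C|w|_2^4$. Hölder's inequality gives $\mathbb E\zeta_+=\frac12\mathbb E|\zeta|\ge c\,\mathbb E|w|_2$.

If $p>0$, let $S\le k$ count the truly labeled members of $N_t(x)$. Each has weight at least $1/k$, so $|w|_2\ge Sk^{-3/2}$. Also $\mathbb ES\ge pk$.

If $p=0$, all weight is on the source, and $\mathbb E\operatorname{dist}(X^{\rm end},x)\le r_0\,\mathbb EM_0^2\le Cr_0$. By Markov's inequality, with probability at least $1/2$, a ball of radius $Cr_0$ about $x$ carries half the weight and contains at most $C'k$ source points. On this event, Cauchy–Schwarz gives $|w|_2\ge ck^{-1/2}$.

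In both cases, $\mathbb E\zeta_+\ge ck^{-1/2}$.

*Conclusion.* Since $H,W\ge0$ and $\mathbb E\zeta=0$,
$$\mathbb EV_+\ge\max(\mathbb EH/4,\ \Delta\,\mathbb EW,\ \mathbb E\zeta_+)\ge c_2\varepsilon,$$
with $c_2$ independent of $h$. As $\varepsilon\le C$, we may decrease $c_2$ so that $h:=c_2\varepsilon\le1/2$.

For $|x^{(1)}|\le h/2$, (14) gives $\|V\|_2\le C\varepsilon$. The Paley–Zygmund inequality then gives $\Pr(V>h/4)\ge c$. On this event $\hat f_t(x)=1$, although $\eta_U(x)\le1/2-h/8$. These points $x$ have total mass $h/2$, so $\mathbb E\,\mathcal E(\hat f_t)\ge ch^2$. ∎

### A.3 Upper bound for the hard memory (Proof of Proposition 3)

Put $r_0=(k/n)^{1/d}$ and $\nu=C_1\sqrt{\log(en/\delta)/k}$, with $C_1$ large. We may assume $\nu\le1/16$. Otherwise a large $C$ makes $\bar\varepsilon\ge1/2$, and the claim follows from Assumption 3.

The set $N_s(z)$ is still defined from all stream points, whether stored or not. Every stored member of $N_s(z)$ takes part in the vote $\hat\eta_s(z)$.

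**Step 1: four events.**

**(E1)** *For every Euclidean ball containing at most $k$ source points, the sum of $Y_i-\eta_S(X_i)$ over the ball is at most $\nu k$ in absolute value.*

Balls have VC dimension $d+1$, so they cut out at most $(n+1)^{d+1}$ subsets of the sample. By Hoeffding's inequality, the failure probability is at most $2(n+1)^{d+1}e^{-2\nu^2k}$.

**(E2)** *For all $s\ge0$ and $z\in\mathcal U$, we have $N_s(z)\subset\mathcal B(z,h_s)$, where $h_s=C_2r_0(1+s/n)^{-1/(2d)}$.*

Only $h_s<1$ needs proof. An $(h_s/2)$-net has at most $C(n+s)$ points. For large $C_2$, the ball of radius $h_s/2$ about each of them has expected count at least $8k\sqrt{1+s/n}$. It suffices that each such ball contains $k$ points. The failure probability is therefore at most
$$\sum_{s\ge0}C(n+s)e^{-k\sqrt{1+s/n}}\le Cn^2e^{-k}.$$

**(E3)** *Each ball $\mathcal B(z,C_2r_0)$ with $z\in\mathcal U$ contains fewer than $\nu k$ of the points $Z_u$ with $u\le c_3\nu n$.*

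Use an $r_0$-net and balls of radius $(C_2+1)r_0$. For small $c_3$, their expected counts are at most $\nu k/6$. The failure probability is at most $Cn2^{-\nu k}$.

For the last event, let $\ell_u$ be the number of stream points in $N_{u-1}(Z_u)$. Call $u\to u'$ a *slow link* if all of the following hold:

- $Z_{u'}\in N_{u-1}(Z_u)$ and $u'>0.99u$;
- $\ell_u\ge\nu k$;
- at least $\ell_u/8$ of the stream points in $N_{u-1}(Z_u)$ have index at least $u'$.

**(E4)** *No index $u$ starts a path of $1+\lceil\log(1+u/n)\rceil$ slow links.*

Given $\mathcal G_{u-1}$, the indices of the stream neighbors of $Z_u$ form a uniform $\ell_u$-subset of $\{1,\dots,u-1\}$. The expected number exceeding $0.99u$ is at most $\ell_u/50$. By Chernoff's bound, the conditional expected number of slow links from $u$ is at most $\kappa=k2^{-\nu k/8}$.

Whether $u\to u'$ is a slow link is determined by $\mathcal G_{u'-1}$. Successive conditioning therefore bounds the expected number of paths of $l$ slow links from $u$ by $\kappa^l$. For large $C_1$ we have $\kappa\le e^{-2}$, so (E4) fails with probability at most $\kappa\sum_{u\ge1}(1+u/n)^{-2}\le n\kappa$.

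Since $n\ge k\ge\nu k\ge\nu^2k=C_1^2\log(en/\delta)$, the four failure probabilities sum to at most $\delta$ for large $C_1$. From now on, assume all four events.

**Step 2: a weak vote needs many weak neighbors.** Put $\theta=1/2+\tau$ and $R=C_3r_0\log(ek)$, with $C_3$ chosen in Step 3. Take $x\in\mathcal U$ with no distance ties and $\eta_U(x)>1/2+\bar\varepsilon$. If the constant in $\bar\varepsilon$ is large enough, Assumption 2 gives $\eta_S\ge\theta+2\nu$ at all source points in $\mathcal B(x,R+C_2r_0)$.

Call a vote *weak* if it is at most $\theta$. Call the stream point $Z_u$ weak if $\hat\eta_{u-1}(Z_u)$ is weak. Every stream point that is not weak is stored with label 1.

Suppose that $\hat\eta_s(z)$ is weak, with $z\in\mathcal U\cap\mathcal B(x,R)$. Let $N_s(z)$ contain $\ell$ stream points, of which $\ell'$ are weak. By (E1) and (E2),
$$\theta k\ge k\hat\eta_s(z)\ge(\theta+2\nu)(k-\ell)-\nu k+\ell-\ell' .$$
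As $\theta+2\nu\le7/8$, this gives
$$
\ell'\ge\nu k+\ell/8. \tag{16}
$$

**Step 3: weak votes cannot travel far.** Suppose that $\hat\eta_t(x)$ is weak for some $t$. Let $Z_{u_1}$ be the earliest weak member of $N_t(x)$. As long as $Z_{u_i}\in\mathcal B(x,R)$, let $Z_{u_{i+1}}$ be the earliest weak member of $N_{u_i-1}(Z_{u_i})$. These points exist by (16). The indices decrease, so the chain ends at some $Z_{u_{m+1}}\notin\mathcal B(x,R)$.

For $i\le m$, (16), (E2) and (E3) imply $u_i>c_3\nu n$. Also by (16), the link $u_i\to u_{i+1}$ is slow whenever $u_{i+1}>0.99u_i$.

Put $\lambda=0.99$ and divide time into the windows $(n\lambda^{-j},n\lambda^{-j-1}]$ for $j\in\mathbb Z$. Consecutive chain indices in one window form a slow link. By (E4), window $j$ contains at most $C(1+\max(j,0))$ of $u_1,\dots,u_m$. Only windows with $j\ge-C\log(1/\nu)$ can contain any. Thus (E2) gives
$$
\operatorname{dist}(Z_{u_{m+1}},x)\le Cr_0\Big(1+\log\frac1\nu+\sum_{j\ge0}(1+j)\lambda^{j/(2d)}\Big)\le Cr_0\log(ek).
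$$
The last constant does not depend on $C_3$. Choosing $C_3$ larger gives a contradiction.

So $\hat\eta_t(x)>\theta\ge1/2$ for every $t$. Exchanging the labels handles the points with $\eta_U(x)<1/2-\bar\varepsilon$. Hence, for all $t$, we have $\hat f_t=f^*$ almost everywhere on $\{|\eta_U-1/2|>\bar\varepsilon\}$. Assumption 3 finishes the proof. ∎

### A.4 Collapse under a fixed threshold (Proof of Proposition 4)

Take $\delta=1/n$ and assume (E1) and (E2). Here $\nu\to0$ and $r_0\to0$, and we take $n$ large.

As long as all stored stream labels equal 1, (E1) and $\eta_S\ge(1-\tau)/2$ show that each vote is at least $(1-\tau)/2-\nu>1/2-\tau$. A prediction of 0 is therefore discarded. By induction, every stored stream label is 1.

If $z^{(1)}\ge15/16$, the source neighbors of $z$ have first coordinate at least $7/8$, where $\eta_S\ge1/2+\tau+1/16$. So every stream point in this region is stored.

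Almost surely the stream visits each nonempty relatively open subset of the cube infinitely often. Let $\mathcal A$ be the set of accumulation points of the stored stream points. It is closed, and it is nonempty by the previous paragraph.

For $z\in\mathcal A$, choose $h\in(0,1/3)$ so that $\mathcal B(z,3h)$ contains at most one source point. Eventually $\mathcal B(z,h)$ holds $k$ stored stream points. From then on, every query in $\mathcal B(z,h)$ has all its neighbors in $\mathcal B(z,3h)$, so its vote is at least $1-1/k\ge1/2+\tau$. All later arrivals in $\mathcal B(z,h)$ are thus stored, which shows that $\mathcal A$ is relatively open.

By connectedness, $\mathcal A$ is the whole cube. By compactness, finitely many of these balls cover it, so $\hat f_t\equiv1$ after a finite time. The excess error is then $\int_0^\tau(\tau-s)\,ds=\tau^2/2$. ∎
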